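# A short proof of strong convergence for a self-adaptive inertial Tseng method in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Abass, Aphane and Oyewole proposed an inertial Halpern–Tseng method, built on a strongly convex Bregman function $h$, for finding a zero of the sum of a Lipschitz monotone operator and a maximal monotone operator. We give a short proof of their strong convergence theorem. By computing the Halpern step exactly, we avoid a preliminary boundedness proof, the usual subsequence lemmas and the variational characterization of the projection. Weak sequential continuity of $\nabla h$ is not needed.

We make explicit three conditions that the original proof uses without listing them: an inertial bound below one, a restriction on the step-size rule, and an estimate involving an undefined gauge function. Counterexamples show that neither of the first two can be omitted.

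## 1 Introduction

Consider a real Banach space $X$, a monotone Lipschitz operator $\Phi:X\to X^*$ and a maximal monotone operator $\Psi:X\to2^{X^*}$. We study the monotone inclusion problem

$$\text{find } u\in X \text{ with } 0\in(\Phi+\Psi)u, \tag{1.1}$$

which includes monotone variational inequalities and composite convex minimization.

In Hilbert space, the forward-backward method [11] can fail when $\Phi$ is not cocoercive. Tseng [25] overcame this with a second forward step:

$$s_k=(I+\kappa_k\Psi)^{-1}(q_k-\kappa_k\Phi q_k),\qquad q_{k+1}=s_k-\kappa_k(\Phi s_k-\Phi q_k).$$

Shehu [18] carried this method to 2-uniformly convex, uniformly smooth spaces. Splitting methods in reflexive spaces followed in [22, 24], and inertial Bregman methods for variational inequalities in [10]. Abass, Aphane and Oyewole [1] combined a Bregman form of Tseng's step with an adaptive step size, Polyak's inertia [14] and Halpern's anchoring [9]. Their main result, [1, Theorem 3.7], asserts that the iterates converge in norm to a solution of (1.1).

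The proofs of such theorems known to us have four stages:

1. Show that the iterates are bounded.
2. Linearize the Halpern step.
3. Show that the residuals vanish along subsequences supplied by Maingé's lemma [13], the Saejung–Yotkaew lemma [17] or a variant.
4. Apply the variational inequality that characterizes the projection.

See [3, 19] for abstract treatments without inertia. A compact inertial proof of this kind, for nonexpansive maps in Hilbert space, is given in [23].

Our proof skips the linearization, which discards two nonpositive terms. At any index where the desired estimate could fail, one of these terms bounds the new iterate, and the other forces it close to the output of Tseng's step. A weak cluster point along such indices would be a solution closer to the anchor than the closest solution. This contradiction replaces the four stages, and only an elementary scalar recursion remains.

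**Remark 1.1.** With its parameters unrestricted, as printed, [1, Theorem 3.7] is false (Section 4). We prove it on the whole parameter range used in its proof, and on a further range. Remark 3.3 gives the correspondence.

The contributions of this note are as follows.

(i) We prove the theorem, under conditions (C1)–(C3) below, from the three-point identity and two short lemmas that are proved here. No result of [1] is used.

(ii) We remove the assumption that $\nabla h$ is weakly sequentially continuous.

(iii) We show that the inertial bound is sharp for the quadratic gauge. We also show that our restriction on the printed step-size rule is sharp for every admissible $h$, apart from its equality case.

## 2 Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $t^+=\max\{t,0\}$. For a differentiable convex function $h:X\to\mathbb R$ with Fenchel conjugate $h^*$, we abbreviate $\hat x=\nabla h(x)$. The Bregman distance is

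$$G(x,y)=h(x)-h(y)-\langle\hat y,x-y\rangle .$$

**Definition 2.1.** We call $h$ *admissible* if it is Legendre and strongly coercive, is bounded and uniformly Fréchet differentiable on bounded sets, and is strongly convex, meaning that for some $m>0$,

$$G(x,y)\ge\tfrac m2\|x-y\|^2\qquad(x,y\in X). \tag{2.1}$$

Its *symmetry coefficient* [4] is $\alpha=\inf_{x\ne y}G(x,y)/G(y,x)\in[0,1]$.

The definition of $G$ gives $G(x,y)+G(y,x)=\langle\hat x-\hat y,x-y\rangle$. It also gives the three-point identity [8] in the form

$$G(u,x)-G(z,x)=h(u)-h(z)-\langle\hat x,u-z\rangle . \tag{2.2}$$

Thus **$G(u,x)-G(z,x)$ is an affine function of $\hat x$.**

We use the following classical facts, for admissible $h$ and for $\Phi,\Psi$ as in (1.1).

- **(F1)** The space $X$ is reflexive, because it carries a continuous uniformly convex function [27, §3.5]. The map $\nabla h:X\to X^*$ is a bijection with inverse $\nabla h^*$ [5]. For $\kappa>0$, the operator $(\nabla h+\kappa\Psi)^{-1}$ is single-valued and defined on all of $X^*$ [6].
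- **(F2)** The map $\nabla h$ is uniformly continuous on bounded sets [15, Proposition 2.1].
- **(F3)** The sum $\Phi+\Psi$ is maximal monotone [16]. Hence its zero set is closed and convex, and contains $x$ whenever $x_k\rightharpoonup x$, $w_k\in(\Phi+\Psi)x_k$ and $w_k\to0$.
- **(F4)** The function $G(\cdot,v)$ is continuous, strictly convex and coercive. It is therefore weakly lower semicontinuous, and has a unique minimizer $\operatorname{Proj}^h_Cv$ on each nonempty closed convex set $C$.

For $\sigma=0$, the next lemma is a case of Xu's lemma [26]. The use of positive increments comes from Alvarez and Attouch [2]; see also [12] for inertia combined with regularization.

**Lemma 2.2.** *Let $0\le\sigma<1$, and let $\psi_k\in(0,1)$ satisfy $\psi_k\to0$ and $\sum\psi_k=\infty$. Suppose that $a_k\ge0$, that $\limsup b_k\le0$, and that for all large $k$,*

$$a_{k+1}\le(1-\psi_k)a_k+\sigma(a_k-a_{k-1})^++\psi_kb_k .$$

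*Then $a_k\to0$.*

*Proof.* Fix $\varepsilon>0$ and put $\delta_k=(a_k-a_{k-1})^+$. For large $k$,

$$a_{k+1}-a_k\le\sigma\delta_k+\psi_k(\varepsilon-a_k). \tag{2.3}$$

In particular $\delta_{k+1}\le\sigma\delta_k+\varepsilon\psi_k$, so $\delta_k\to0$. Put $V_k=a_k+c\delta_k$ with $c=\sigma/(1-\sigma)$, so that $\sigma(1+c)=c$.

If $a_k\ge2\varepsilon$, then (2.3) gives $a_{k+1}\le a_k+\sigma\delta_k-\varepsilon\psi_k$ and $\delta_{k+1}\le\sigma\delta_k$, whence $V_{k+1}\le V_k-\varepsilon\psi_k$. Otherwise $V_{k+1}\le2\varepsilon+(1+c)\delta_{k+1}$. So for all large $k$,

$$V_{k+1}\le\max\{3\varepsilon,\;V_k-\varepsilon\psi_k\}.$$

Since $\sum\psi_k=\infty$, the sequence $V_k$ eventually enters $[0,3\varepsilon]$ and stays there. Hence $\limsup a_k\le3\varepsilon$. ∎

## 3 Main result

**Assumption 3.1.**

- **(R1)** $X$ is a real Banach space, $\Phi:X\to X^*$ is monotone and $L$-Lipschitz with $L>0$, and $\Psi:X\to2^{X^*}$ is maximal monotone.
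- **(R2)** $h$ is admissible.
- **(R3)** $\Omega=(\Phi+\Psi)^{-1}(0)$ is nonempty.

The following is Algorithm 3.2 of [1], run without a stopping test.

**Algorithm 3.2.** Fix $v,q_0,q_1\in X$, constants $\kappa_1,\sigma,\rho>0$ and $\omega\in(0,1)$, and a gauge $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Take $\psi_k\in(0,1)$ and $\pi_k\ge0$ with $\psi_k\to0$, $\sum\psi_k=\infty$ and $\pi_k/\psi_k\to0$.

*Step 1.* Put $\Delta_k=\hat q_k-\hat q_{k-1}$. Choose $\sigma_k\in[0,\sigma]$ with

$$\sigma_kG(q_k,q_{k-1})\le\pi_k,\qquad\sigma_k\phi(\|\Delta_k\|)\le\pi_k, \tag{3.1}$$

and define $r_k$ and $s_k$ by

$$\hat r_k=\hat q_k+\sigma_k\Delta_k,\qquad s_k=(\nabla h+\kappa_k\Psi)^{-1}(\hat r_k-\kappa_k\Phi r_k).$$

*Step 2.* Define $t_k$ by $\hat t_k=\hat s_k-\kappa_k(\Phi s_k-\Phi r_k)$, and put $P_k=\langle\Phi s_k-\Phi r_k,s_k-t_k\rangle$. If $P_k=0$, set $\kappa_{k+1}=\kappa_k$. Otherwise set

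$$\kappa_{k+1}=\min\Big\{\kappa_k,\ \frac{\omega\big(\rho\,G(s_k,r_k)+\rho^{-1}E_k\big)}{P_k}\Big\}. \tag{3.2}$$

The rule printed in [1] has $E_k=G(s_k,t_k)$. We also treat $E_k=G(t_k,s_k)$.

*Step 3.* Define $q_{k+1}$ by $\hat q_{k+1}=\psi_k\hat v+(1-\psi_k)\hat t_k$.

We impose the following conditions.

- **(C1)** $\sigma<1$.
- **(C2)** $G(q_k,r_k)\le\sigma_k(1+\sigma_k)\phi(\|\Delta_k\|)$ for all large $k$. This is automatic for $\phi(t)=t^2/(2m)$ and for the other gauges in Remark 3.6.
- **(C3)** One of the following holds:
  - (a) $E_k=G(s_k,t_k)$ for all $k$, and $\omega(\rho+\rho^{-1})<1+\alpha$;
  - (b) $E_k=G(t_k,s_k)$ for all $k$, and $\omega<\rho<1/\omega$.

**Remark 3.3.** These conditions ask no more than the proof in [1] uses.

- That proof needs (C1) in order to apply [1, Lemma 2.9].
- The gauge, called $\phi_r$ in [1], is not defined there. Its role is to give the estimate [1, (3.14)], which by identity (3.6) below is equivalent to the inequality in (C2).
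- The inequalities $\omega<\rho<1/\omega$ are invoked just after [1, (3.12)]. The constant $\omega$ is printed as $\mu$ in the step-size rule of [1].
- In [1, (3.12)], the terms $G(t_k,s_k)$ and $G(s_k,t_k)$ are merged. This is valid if $G$ is symmetric, or if the rule is read with $E_k=G(t_k,s_k)$. Case (b) covers both situations. Case (a) additionally covers the printed rule for nonsymmetric $G$.

The next lemma says that Step 2 eventually meets the relative error criterion of Solodov and Svaiter [21]. The resulting estimate (3.5), and this view of Tseng's method, are due to them [20, 21].

**Lemma 3.4.** *Under Assumption 3.1 and* (C3), *we have $\inf_k\kappa_k>0$, and there is $\theta\in(0,1)$ such that for all large $k$,*

$$G(s_k,t_k)\le\theta\,G(s_k,r_k). \tag{3.3}$$

*Proof.* By the definition of $t_k$,

$$\kappa_kP_k=\langle\hat s_k-\hat t_k,s_k-t_k\rangle=G(s_k,t_k)+G(t_k,s_k)\ge0 .$$

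By (2.1) and the arithmetic–geometric mean inequality,

$$\rho\,G(s_k,r_k)+\rho^{-1}E_k\ge m\|s_k-r_k\|\,\|s_k-t_k\|\ge(m/L)P_k .$$

So the nonincreasing sequence $\kappa_k$ is bounded below by $\min\{\kappa_1,\omega m/L\}$, and $\omega_k:=\omega\kappa_k/\kappa_{k+1}\to\omega$. The step-size rule now gives

$$G(s_k,t_k)+G(t_k,s_k)\le\omega_k\rho\,G(s_k,r_k)+\omega_k\rho^{-1}E_k .$$

In case (a), this implies $(1+\alpha-\omega_k/\rho)\,G(s_k,t_k)\le\omega_k\rho\,G(s_k,r_k)$, where $\omega\rho<1+\alpha-\omega/\rho$. In case (b), it implies $G(s_k,t_k)\le\omega_k\rho\,G(s_k,r_k)$ once $\omega_k\le\rho$, where $\omega\rho<1$. Both give (3.3). ∎

**Theorem 3.5.** *Under Assumption 3.1 and* (C1)–(C3), *the sequence $\{q_k\}$ of Algorithm 3.2 converges strongly to $u=\operatorname{Proj}^h_\Omega v$.*

*Proof.* Put $a_k=G(u,q_k)$ and let $k$ be large. We apply (2.2) once to each step of the algorithm.

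For Step 3, take $z=q_{k+1}$. Since (2.2) is affine in $\hat x$,

$$a_{k+1}=\psi_k\big[G(u,v)-G(q_{k+1},v)\big]+(1-\psi_k)\big[G(u,t_k)-G(q_{k+1},t_k)\big]. \tag{3.4}$$

For Step 2, the definitions of $s_k$ and $t_k$ give $w_k:=(\hat r_k-\hat t_k)/\kappa_k\in(\Phi+\Psi)s_k$. So $\langle w_k,u-s_k\rangle\le0$ by monotonicity. Taking $z=s_k$ and using (3.3),

$$\begin{aligned}G(u,t_k)&=G(u,r_k)-G(s_k,r_k)+G(s_k,t_k)+\kappa_k\langle w_k,u-s_k\rangle\\&\le G(u,r_k)-(1-\theta)G(s_k,r_k).\end{aligned} \tag{3.5}$$

For Step 1, take $z=q_k$. Since $\hat r_k=(1+\sigma_k)\hat q_k-\sigma_k\hat q_{k-1}$,

$$G(u,r_k)=a_k+\sigma_k(a_k-a_{k-1})+\sigma_kG(q_k,q_{k-1})+G(q_k,r_k). \tag{3.6}$$

By (3.1), (C1) and (C2), the last two terms sum to at most $3\pi_k$. Substituting (3.5) and (3.6) into (3.4) yields

$$a_{k+1}\le(1-\psi_k)a_k+\sigma(a_k-a_{k-1})^++\psi_kb_k+3\pi_k, \tag{3.7}$$

where

$$b_k=G(u,v)-G(q_{k+1},v)-\frac{1-\psi_k}{\psi_k}\Big[G(q_{k+1},t_k)+(1-\theta)G(s_k,r_k)\Big].$$

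We claim that $\limsup b_k\le0$. Suppose instead that $b_k\ge\varepsilon>0$ for all $k$ in an infinite set $K$. Every subtracted term in $b_k$ is nonnegative, so along $K$,

$$G(q_{k+1},v)\le G(u,v)-\varepsilon \tag{3.8}$$

and

$$G(q_{k+1},t_k)+(1-\theta)G(s_k,r_k)\le\frac{\psi_k}{1-\psi_k}\,G(u,v)\to0. \tag{3.9}$$

By (2.1) and (3.8), $\{q_{k+1}\}_{k\in K}$ is bounded. Passing to an infinite subset of $K$, we may assume that $q_{k+1}\rightharpoonup x$. By (2.1), (3.3) and (3.9), the differences $q_{k+1}-t_k$, $t_k-s_k$ and $s_k-r_k$ tend to $0$ along $K$. Thus, along $K$, the points $r_k,t_k$ are bounded and $s_k\rightharpoonup x$. Also $w_k\to0$ along $K$, by (F2) and $\inf\kappa_k>0$.

Hence $x\in\Omega$ by (F3). But (3.8) and weak lower semicontinuity give $G(x,v)\le G(u,v)-\varepsilon$, contradicting the definition of $u$. This proves the claim.

Lemma 2.2, applied to (3.7) with $b_k+3\pi_k/\psi_k$ in place of $b_k$, gives $a_k\to0$. By (2.1), $q_k\to u$. ∎

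Two further ingredients of this proof have precedents. Absorbing a residual divided by $\psi_k$ into $b_k$ is a device from the literature on self-adaptive methods for split feasibility problems. Comparing a weak cluster point with the projection through its distance to the anchor is standard for Haugazeau-type methods [7]. What we add is the use of the exact identity (3.4), which makes that comparison available for Halpern's step and supplies boundedness at the only indices where it is needed.

**Remark 3.6 (the gauge).**

(i) By (2.1),
$$G(x,y)=\langle\hat x-\hat y,x-y\rangle-G(y,x)\le\|\hat x-\hat y\|^2/(2m).$$
So $G(q_k,r_k)\le\sigma_k^2\|\Delta_k\|^2/(2m)$, and (C2) holds for $\phi(t)=t^2/(2m)$. It also holds for $\phi(t)=t$, since then $\sigma_k\|\Delta_k\|\le\pi_k\to0$.

(ii) Under (C1), condition (C2) holds when $\phi$ is the gauge of uniform smoothness of $h^*$, taken on $X^*$ or on a ball containing the points $\hat q_k$. Indeed, the function
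$$g(\tau)=h^*(\hat q_k+\tau\Delta_k)-h^*(\hat q_k)-\tau\langle\Delta_k,q_k\rangle$$
is convex with $g(0)=0$. Hence $G(q_k,r_k)=g(\sigma_k)\le\sigma_kg(1)\le\sigma_k\phi(\|\Delta_k\|)$.

(iii) The linear gauge $\phi(t)=t$ gives the kind of safeguard used in [23]. For this gauge, (C1) can be dropped. By (2.2), part (i) and $\|q_k-u\|\le\frac12+a_k/m$,
$$G(u,r_k)=a_k+G(q_k,r_k)+\sigma_k\langle\Delta_k,q_k-u\rangle\le(1+\pi_k/m)a_k+o(\psi_k).$$
Using this in place of (3.6) gives $a_{k+1}\le(1-\psi_k/2)a_k+\psi_kb_k+o(\psi_k)$ for large $k$. The proof that $\limsup b_k\le0$ is unchanged, and Lemma 2.2 applies with $\sigma=0$ and weights $\psi_k/2$.

When $X$ is 2-uniformly convex and uniformly smooth, $h=\frac12\|\cdot\|^2$ is admissible and $\nabla h$ is the duality map. Theorem 3.5 therefore applies in $L^p[0,1]$ for $1<p<2$, where that map is not weakly sequentially continuous.

## 4 Examples

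These examples play no part in the proof. They show that the theorem fails without restrictions on its parameters.

**Example 4.1 (the step-size rule).** Let $h$ be admissible, use the printed rule $E_k=G(s_k,t_k)$, and suppose that $\omega(\rho+\rho^{-1})>1+\alpha$. By the definition of $\alpha$, there are $x\ne y$ with

$$G(x,y)+G(y,x)\le\omega(\rho+\rho^{-1})\,G(y,x). \tag{4.1}$$

Put $p=\hat x-\hat y$ and $\Phi z=\langle p,z\rangle\,p/\langle p,x-y\rangle$. Let $\Psi$ be the normal cone operator of $\{y\}$. Then Assumption 3.1 holds with $\Omega=\{y\}$.

Start with $\kappa_1=1$ and $v=q_0=q_1=x$. Then $r_1=x$, $s_1=y$ and $\hat t_1=\hat y+p=\hat x$, so $q_2=x$. By (4.1), $\kappa_2=1$. The same step repeats forever, so $q_k=x\notin\Omega$ for all $k$.

Thus the constant $1+\alpha$ in (C3)(a) cannot be increased. The example also applies when $\omega(\rho+\rho^{-1})=1+\alpha$ and the infimum defining $\alpha$ is attained, as it is for $h=\frac12\|\cdot\|^2$ in Hilbert space. We make no claim about equality when the infimum is not attained.

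For a concrete case, take $X=\mathbb R$, $h(z)=z^2+(z^+)^2$, $x=1$ and $y=-1$. Then $G(x,y)=5$ and $G(y,x)=7$, so (4.1) holds with $\rho=1$ and $\omega=0.9$. The printed rule can therefore fail even when $\omega<\rho<1/\omega$, and the order of the arguments in (C3)(b) matters.

**Example 4.2 (the inertial bound).** Let $\sigma\ge1$. Take $X=\mathbb R$, $h(z)=z^2/2$, $\phi(t)=t^2/2$, $\Phi=\Psi=0$ and $v=0$. Condition (C2) holds, and the step sizes are irrelevant. With $d_k=q_k-q_{k-1}$, the algorithm is

$$q_{k+1}=(1-\psi_k)(q_k+\sigma_kd_k),$$

and (3.1) holds with $\pi_k=\sigma_kd_k^2/2$.

Fix an integer $M\ge1$, put $\eta=e^{-12M}/(8M)$, and suppose that $q_j\in[-2,-1]$. Choose $\sigma_j=0$ and $\psi_j=\eta$, so that $d_{j+1}\in[\eta,2\eta]$. For $k>j$, as long as $q_k<1$, choose $\sigma_k=1$ and $\psi_k=Md_k^2$. Then

$$d_{k+1}=d_k\big(1-Md_k(q_k+d_k)\big).$$

Suppose that $q_k<1$ and $0<d_i\le1/(4M)$ for $j<i\le k$. For these $i$ we have $|q_i+d_i|\le2$, so $|\log(d_{i+1}/d_i)|\le4Md_i$. These bounds sum to $4M(q_k-q_j)\le12M$, which gives

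$$\eta e^{-12M}\le d_{k+1}\le2\eta e^{12M}=1/(4M).$$

By induction, the iterates reach $[1,2]$ in finitely many steps. During this crossing, $\psi_k\le1/(8M)$ and $\pi_k\le\psi_k/(2M)$, and the $\psi_k$ sum to at least $\eta$. By symmetry, the same construction crosses back.

Start from $q_0=q_1=-1$, and perform $\lceil1/\eta\rceil$ crossings for each $M=1,2,\dots$ in turn. Then $\psi_k\to0$, $\sum\psi_k=\infty$ and $\pi_k/\psi_k\to0$, but $\{q_k\}$ does not converge.

## 5 Conclusions

Under (C1)–(C3), strong convergence of the method of [1] follows from three applications of the three-point identity, one weak compactness argument and a scalar recursion. Keeping the Halpern step exact makes a separate boundedness proof and the usual subsequence lemmas unnecessary. The argument needs no weak continuity of $\nabla h$, and the examples show that (C1) and (C3) cannot be omitted in general.
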